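# An error-correcting multi-iterate method for nonlinear equations: near a regular solution, a false value costs two evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a system of $n$ nonlinear equations with a Lipschitz Jacobian, nonsingular at the solution. Only function values are available. Up to $E$ of them are replaced by arbitrary vectors, and we are not told which ones. Assume that the initial point and the initial Jacobian approximation have normalized errors at most $\delta\le (E+2)^{-c}$. We prove that the best deterministic method reaches an accuracy $\varepsilon<\delta$ with

$$\log_\rho\frac{\log\varepsilon}{\log\delta}+2E+O(1)$$

evaluations in the worst case. Here $\rho$ is the positive root of $\rho^{n+1}=\rho^n+1$, and both $c$ and the $O(1)$ term depend only on $n$.

The bound is attained by a secant method which calibrates its model by a vote in the population of past evaluations. If instead a fraction $p<1/2$ of every initial segment of the evaluations may be false, the optimal cost from a fixed small neighborhood is asymptotic to $(1-2p)^{-1}\log_\rho\log(1/\varepsilon)$. The results count evaluations, not arithmetic operations.

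## 1 Introduction

We want to solve

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1}$$

when each value of $F$ comes from an expensive and unreliable computation. Bierlaire, Crittin and Thémans (2005) fit the linear model of a secant method to a population of iterates, which may be larger than interpolation requires. Their experiments suggest that this redundancy protects against errors in $F$. They single out the behavior under such errors as the main question left open.

We ask how much protection a population can give, and at what price. We take the most severe kind of error. Some evaluations return an arbitrary vector, as may happen when a simulator fails silently. These values are chosen by an adversary who knows both $F$ and the method.

One such value can ruin a least squares model. Repeating each evaluation $2E+1$ times protects against $E$ of them, but multiplies the cost. Checking each new residual is not enough either. A slightly false value can pass the next tests and spoil the Jacobian approximation up to $n$ iterations later, when there are many suspects. In addition, the adversary influences where the next evaluations take place.

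We show that the price is nevertheless additive. Close enough to the solution, in the sense of (2) below, *each false value costs two evaluations, in every dimension*, up to a constant in the total which does not depend on $E$. The method which achieves this keeps the convergence order of the sequential secant method. No deterministic method does better.

The method is described in Section 2.2 and analyzed in Section 3. Section 4 contains the matching lower bound and the case of a constant fraction of false values. Each iteration solves a combinatorial fitting problem, so the method is meant to determine the necessary number of evaluations. We make no claim about its running time.

## 2 Secant methods with false values

We use the Euclidean norm and the induced matrix norm. The letter $C$ denotes constants which depend only on $n$ and may change from line to line.

A *method* chooses points $x_1,x_2,\dots$, receives answers $y_1,y_2,\dots$, and finally returns a point. Each choice is a deterministic function of the earlier answers. The numbers $\varepsilon$, $\delta$ and $E$ are known to it.

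**Assumptions on the problem:**

**(P1)** There are a point $x^*$ and a matrix $J$ such that $\|F(x)-J(x-x^*)\|\le\|x-x^*\|^2$ whenever $\|x\|\le1$.

**(P2)** $\|x^*\|\le\delta$ and $\|J-I\|\le\delta$.

**(P3)** At most $E$ answers are false, where $y_k$ is called *false* if $\|y_k-F(x_k)\|>\varepsilon^2$.

Assumptions (P1) and (P2) are the usual local assumptions of quasi-Newton theory, in normalized form. Suppose that the Jacobian is nonsingular and Lipschitz at the solution, and that $x_0$ and $B_0$ are good initial guesses. Then $u\mapsto s^{-1}B_0^{-1}F(x_0+su)$ satisfies them for a suitable scale $s$.

Let $N(\varepsilon,\delta,E)$ be the least number of evaluations with which a method can guarantee a result within $\varepsilon$ of $x^*$. Let $\rho\in(1,2)$ satisfy $\rho^{n+1}=\rho^n+1$. Theorems 7 and 8 show that, for a constant $c$ depending only on $n$,

$$\Big|N(\varepsilon,\delta,E)-\log_\rho\frac{\log\varepsilon}{\log\delta}-2E\Big|\le C\qquad\text{whenever } 0<\varepsilon<\delta\le(E+2)^{-c}. \tag{2}$$

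### 2.1 Earlier work

The sequential secant method of Wolfe (1959) interpolates $F$ at the last $n+1$ iterates. Its R-order is at least $\rho$ when these points remain uniformly in general position (Ortega and Rheinboldt, 1970). Polak (1974) and Gragg and Stewart (1976) control the geometry with auxiliary points. Griewank, Schlenkrich and Walther (2008) obtain the order $\rho$ without a geometric assumption, using adjoint derivatives. Our lower bound perturbs the function without changing the observed values, a technique found in Brent, Winograd and Wolfe (1973). None of these works allows arbitrary false values.

Such values have been studied in discrete search; see Rivest et al. (1980), Spencer and Winkler (1992), and the survey of Pelc (2002). The term $2E$ in (2) is the analogue of the bound of Singleton (1964) for codes. Our level, which rises and falls with the evidence, is inspired by the backtracking of Feige et al. (1994) and the feedback codes of Ahlswede, Deppe and Lebedev (2005). In those schemes a wrong state can be exposed at the next step, which is not the case for a wrong secant model.

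Quantile methods solve corrupted *linear* systems at a linear rate (Haddock et al., 2022; see also Battaglia et al., 2026). We are not aware of an earlier sharp bound for superlinear root finding with false values.

We borrow two other ideas. Selecting the model which agrees with most of the data is due to Fischler and Bolles (1981). Separating a short list of candidates by one generic check is familiar in list decoding (Guruswami, 2003).

### 2.2 Consensus-based approach

Put

$$T=n+2E,\qquad \kappa=(T+2)^{-c_1},\qquad \lambda=(T+2)^{c_2}.$$

The constant $c_1\ge1$ is given by Lemma 1. We then take $c_2$ so large that $\lambda\ge C\kappa^{-n-2}$ for the finitely many constants $C$ which occur in Section 3 and in the appendix. Both exponents depend only on $n$. We assume that

$$0<\varepsilon<\delta\le\lambda^{-32\rho^{2n}}, \tag{3}$$

which follows from the condition in (2) for a suitable $c$.

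Let $M\ge0$ be the least integer such that

$$a:=\rho^{-M}\log\frac1{\lambda^{12}\varepsilon}\le\frac12\log\frac1\delta .$$

By (3), we have $M\ge1$ and $a\ge\frac14\log(1/\delta)$. Moreover,

$$M\le\log_\rho\frac{\log\varepsilon}{\log\delta}+C. \tag{4}$$

For $-n\le j\le M$ and $1\le m\le M$, define

$$r_j=\lambda^{-8}e^{-a\rho^j},\qquad \eta_j=\lambda^{-4}r_j,\qquad g_m=\lambda^3r_{m-1-n}.$$

These are a sampling radius, an accuracy for the root, and a tolerance for the slope. From (3) and the equation for $\rho$,

$$r_j\le\lambda^{-8}r_{j-1},\quad g_m\le\lambda^{-5},\quad \eta_m=\lambda g_mr_{m-1},\quad \eta_0\ge2\delta,\quad \eta_M=\varepsilon. \tag{5}$$

A *model* is an affine map $\theta(x)=A(x-z)$ with $\|z\|\le\delta$ and $\|A-I\|\le\delta$. A second model is always written $\theta'(x)=A'(x-z')$. We say that $\theta$ *accepts* evaluation $i$ at scale $m\in\{1,\dots,M\}$ if

$$\|y_i-\theta(x_i)\|\le\|x_i-z\|^2+g_m\|x_i-z\|+\varepsilon^2. \tag{6}$$

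Otherwise it *rejects* it. The first term of (6) corresponds to the inverse square weights of Bierlaire, Crittin and Thémans (2005). The second one ignores discrepancies which are too small to matter yet.

The *score* $f_k^m(\theta)$ is the number of evaluations accepted at scale $m$ minus the number rejected, among the first $k$. Put $N=M+2E$. For $k=0,1,\dots,N$, the method proceeds as follows.

- Let the *level* $\ell_k$ be the largest $m\in\{1,\dots,M\}$ for which some model satisfies $f_k^m(\theta)\ge m$. Let $\hat x_k$ be the root of such a model. If there is none, put $\ell_k=0$ and $\hat x_k=0$.
- If $k=N$, return $\hat x_N$.
- Otherwise choose $v_{k+1}$ in the unit ball, subject to (A1) and (A2) below, and evaluate at $x_{k+1}=\hat x_k+r_{\ell_k}v_{k+1}$.

An answer is never discarded for good, since later evidence may change the vote.

## 3 Local convergence analysis

For an affine map $G$ with linear part $DG$, put $|G|_k=\|G(\hat x_k)\|+r_{\ell_k}\|DG\|$. At time $k$, an evaluation is *recent* if it is among the last $T$.

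**Assumptions on the algorithm:**

**(A1)** If $L$ and $L'$ are affine maps, each interpolating the answers at $n+1$ affinely independent recent points, then $\|(L-L')(x_{k+1})\|\ge\kappa|L-L'|_k$.

**(A2)** Take any family of at most $n$ vectors of $\mathbb R\times\mathbb R^n$, made of vectors $(\sigma_i,v_i)$ with distinct recent indices $i$ and $\sigma_i\in\{0,1\}$, and possibly of $(1,0)$. Let $\sigma\in\{0,1\}$. Then $(\sigma,v_{k+1})$ is at distance at least $\kappa$ from the span of the family. We exempt the case where the family has $n$ members and all first coordinates, including $\sigma$, are zero.

Lemmas 1–3 are technical, and are proved in the appendix.

**Lemma 1** *If $c_1$ is large enough, depending only on $n$, then at least half of the unit ball consists of vectors $v_{k+1}$ satisfying (A1) and (A2).*

**Lemma 2** *Let $0\le j\le M$. Suppose that $\theta$ and $\theta'$ accept evaluation $i$, possibly at different scales, and that $\|x_i-z\|\le2r_j$. Then $\|z-z'\|\le\eta_j$.*

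Let $0\le b\le j\le M$. A *$(b,j)$-frame around $z$* is a set of $n+1$ evaluations, taken among $T+1$ consecutive ones, whose points have the form

$$x_i=z+r_{j_i}(w_i+u_i),\qquad b\le j_i\le j,\qquad \|u_i\|\le2\lambda^{-3}, \tag{7}$$

with $\max_i j_i=j$. Here $w_i=v_i$, except for at most one index, the *anchor*, for which $w_i=0$ and $j_i=j$.

**Lemma 3** *The points of a frame are affinely independent. If an affine map satisfies $\|G(x_i)\|\le hr_{j_i}$ on a $(b,j)$-frame around $z$, then*

$$\|G(z)\|/r_j+\|DG\|\le C\kappa^{-n-1}h.$$

For the rest of this section we assume (P1)–(P3), (3), (A1) and (A2).

The score $f_k^m(\theta)$ is nonincreasing in $m$, has the parity of $k$, and changes by $\pm1$ at each evaluation. It follows that

$$|\ell_{k+1}-\ell_k|\le1,\qquad\text{and}\qquad f_k^m(\theta)\le\ell_k\ \text{ if } m>\ell_k. \tag{8}$$

The model $\theta^*(x)=J(x-x^*)$ accepts, at every scale, each answer which is not false. Hence

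$$k-2E\le\ell_k\le k\qquad(0\le k\le N). \tag{9}$$

Our goal is to prove that models with high scores have nearly the same root:

**(U$_k$)** If $1\le m\le M$ and $f_k^m(\theta)+f_k^m(\theta')\ge2m-1$, then $\|z-z'\|\le\eta_m$.

The sum of two scores is even, so $2m-1$ may be replaced by $2m$. Applying (U$_t$) with the model which defines $\hat x_t$, we obtain

$$1\le j\le\ell_t,\quad f_t^j(\theta)\ge j-1\quad\Longrightarrow\quad\|z-\hat x_t\|\le\eta_j. \tag{10}$$

In particular, $\|\hat x_t-\hat x_{t-1}\|\le\eta_j$ when $\ell_{t-1},\ell_t\ge j\ge1$.

The next lemma concerns a model which could raise the level at the next evaluation. It shows that such a model accepts enough well-placed points, however the adversary has steered the method.

**Lemma 4** *Assume (U$_0$),…,(U$_k$). Let $\ell_k=m-1$, $b=m-1-n\ge1$, $m\le\mu\le M$ and $f_k^\mu(\theta)=m-1$. Then at least one of the following holds.*

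*(i) The model $\theta$ accepts at scale $\mu$ a $(b,j)$-frame around $z$, made of recent evaluations, with $j\ge m-1$.*

*(ii) We have $\ell_{k-1}=m-2$, and $\theta$ accepts at scale $\mu$ a set of $n$ recent evaluations of the form (7), with $w_i=v_i$ and $b\le j_i\le m-2$.*

**Proof.** Acceptance by $\theta$ always refers to scale $\mu$. Let $\tau<k$ be the last time at which the level equals $b$. By (9), $\tau\ge b$ and $k\le m-1+2E$. So $k-\tau\le T$, and evaluations $\tau+1,\dots,k$ are recent.

*Sojourns.* For $j\ge b$, a *$j$-sojourn* is a maximal interval of times in $[\tau,k]$ on which $\ell_t\ge j$. Two sojourns are nested or disjoint. A $j$-sojourn is *near* if $\|\hat x_t-z\|\le2\eta_j$ at one of its times, and *far* otherwise.

By the remark following (10), all times of a near $j$-sojourn satisfy

$$\|\hat x_t-z\|\le(T+2)\eta_j\le\lambda^{-3}r_j. \tag{11}$$

By (10), $\|\hat x_k-z\|\le\eta_{m-1}$. Thus every sojourn containing $k$ is near, including $[\tau,k]$ itself.

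We divide the passage from time $\tau$ to time $k$ into *moves* of two kinds.

- A *detour* runs from the first time of a maximal far sojourn to the first time after that sojourn. If it is a $j$-sojourn, the detour starts at level $j$ and ends at level $j-1$.
- A *regular move* is a step $t\to t+1$, where $t$ lies in no far sojourn.

A regular move is *good* if $\theta$ accepts evaluation $t+1$. By (11), its point has the form (7) with $j_i=\ell_t$ and $w_i=v_i$.

*A potential.* Let $\Pi_t=\ell_t+f_t^\mu(\theta)$. A good move increases $\Pi$ by at most $2$, and any other regular move by at most $0$. In both cases, equality requires that the level goes up.

A detour also increases $\Pi$ by at most $0$. To see this, let $j$ be its starting level, and let $S_t$ be the maximum of $f_t^j$ over all models. Then $S$ equals $j$ at the start of the detour and $j-1$ at its end. By parity, $S$ changes by $\pm1$ at each step, and it goes up only if a maximizing model $\theta'$ accepts the new evaluation.

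For such a model, (10) gives $\|z'-\hat x_t\|\le\eta_j$, so that $\|x_{t+1}-z'\|\le2r_j$. If $\theta$ accepted this evaluation too, Lemma 2 would give $\|z-\hat x_t\|\le2\eta_j$, although the sojourn is far. Hence $S_t+f_t^\mu(\theta)$ does not increase during the detour. The score of $\theta$ therefore gains at most one, while the level loses one.

Call a move *tight* if it attains the bound just given. In a tight detour the score of $\theta$ increases, so $\theta$ accepts one of its points, say $x_i$. If the detour starts at level $j+1$, it lies in a near $j$-sojourn, by maximality. Then (11) gives

$$\|x_i-z\|\le\lambda^{-3}r_j+r_{j+1}\le2\lambda^{-3}r_j. \tag{12}$$

So $x_i$ can serve as the anchor of a $(b,j')$-frame for any $j'$ with $b\le j'\le j$.

*Counting.* By (8), $\Pi_\tau\le2b$, whereas $\Pi_k=2b+2n$. Thus there are at least $n$ good moves. If there are exactly $n$, all moves are tight. Let $j$ be the highest level at which a good move starts. There are four cases.

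1. Suppose that $j\ge m-1$ and that there are at least $n+1$ good moves. One of level $j$, together with $n$ others, gives (i).

2. Suppose that $j\ge m-1$ and that there are exactly $n$ good moves. A good move of level $j$ is tight, so it raises the level to $j+1>\ell_k$. All regular moves raise the level, so a detour must follow. The first one starts at level at least $j+1$, and it is tight. Its anchor (12) and the $n$ good points give (i).

3. Suppose that $j\le m-2$ and $\ell_{k-1}\ge m-1$. Let $t_0<k$ be the last earlier time with level $m-1$. The level is at least $m-1$ on $[t_0,k]$. So every sojourn containing $t_0$ contains $k$, and a move starts at $t_0$. No move from $t_0$ on is good, and $\Pi_{t_0}\le2(m-1)=\Pi_k$ by (8). Hence all these moves are tight. The last one does not raise the level, so it is a detour starting at level $m$. Its anchor and $n$ good points form a $(b,m-1)$-frame, and (i) holds.

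4. Suppose that $j\le m-2$ and $\ell_{k-1}=m-2$. Then (ii) holds. □

We can now treat the step at which the level goes up.

**Lemma 5** *Assume (U$_0$),…,(U$_k$), with $k<N$. Let $\ell_k=m-1$, $m\le\mu\le M$ and $f_{k+1}^\mu(\theta)=f_{k+1}^\mu(\theta')=m$. Put $h=\max(r_{m-1-n},g_\mu)$. Then*

$$\|A-A'\|\le\lambda h,\qquad \|z-z'\|\le\lambda hr_{m-1}.$$

**Proof.** We use induction on $k$. Write $b=m-1-n$ and $r=r_{m-1}$.

By (8), both models have $f_k^\mu=m-1$ and accept evaluation $k+1$ at scale $\mu$. Their roots are within $\eta_{m-1}$ of $\hat x_k$. This follows from (10) if $m>1$, and from $\eta_0\ge2\delta$ if $m=1$.

Suppose that a model accepts, at scale $\mu$, a point within $2r_j$ of its root, where $b\le j\le M$. Since $\varepsilon\le r_j\le h$, its residual at that point is at most

$$4r_j^2+2g_\mu r_j+\varepsilon^2\le7hr_j. \tag{13}$$

In particular,

$$\|(\theta-\theta')(x_{k+1})\|\le14hr. \tag{14}$$

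It suffices to prove

$$|\theta-\theta'|_k\le C\kappa^{-n-2}hr. \tag{15}$$

Indeed, $r\|A-A'\|\le|\theta-\theta'|_k$, and $A'(z-z')=(\theta'-\theta)(z)$ gives $\|z-z'\|\le2|\theta-\theta'|_k$. The choice of $\lambda$ then yields the lemma.

If $b\le0$, which includes the case $k=0$, then $\|A-A'\|\le2\delta\le r_0\le h$. So (15) follows from (14). Let now $b\ge1$, and apply Lemma 4 to both models.

*Case 1: both models satisfy (i).* Let $L$ and $L'$ interpolate the answers on the two frames. By (13) and Lemma 3,

$$|\theta-L|_k+|\theta'-L'|_k\le C\kappa^{-n-1}hr.$$

With (14), this gives $\|(L-L')(x_{k+1})\|\le C\kappa^{-n-1}hr$. Assumption (A1) gives $|L-L'|_k\le C\kappa^{-n-2}hr$, and (15) follows.

*Case 2: one model, say $\theta$, satisfies (ii).* We show that $\theta'$ accepts the same $n$ points.

Since $\ell_{k-1}=m-2$, the induction hypothesis applies at time $k-1$, with $m-1$ in place of $m$ and the same $\mu$. As $g_\mu\le h\le\lambda^3r_b\le r_{b-1}$, it gives

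$$\|A-A'\|\le\lambda r_{b-1},\qquad\|z-z'\|\le\lambda r_{b-1}r_{m-2}.$$

Let $x_i$ be one of the points in (ii), and write $j=j_i\le m-2$. From these bounds and (13),

$$\|y_i-\theta'(x_i)\|\le7hr_j+2r_j\|A-A'\|+2\|z-z'\|\le11\lambda r_{b-1}r_j.$$

Assumption (A2), with the empty family, gives $\|v_i\|\ge\kappa$. Also $\|z-z'\|\le\lambda^{-7}r_j$. Hence

$$\kappa r_j/2\le\|x_i-z'\|\le2r_j,$$

and therefore

$$g_{m-1}\|x_i-z'\|\ge\tfrac12\kappa\lambda^3r_{b-1}r_j\ge11\lambda r_{b-1}r_j.$$

So $\theta'$ accepts evaluation $i$ at the coarser scale $m-1$.

By (8), $f_{k-1}^{m-1}(\theta')\le m-2$, whence $f_k^{m-1}(\theta')\le m-1=f_k^\mu(\theta')$. Among the first $k$ evaluations, $\theta'$ thus accepts exactly the same ones at scales $m-1$ and $\mu$. In particular, it accepts evaluation $i$ at scale $\mu$.

These $n$ points and $x_{k+1}$ form a $(b,m-1)$-frame around $z$. By (13), $\|(\theta-\theta')(x_i)\|\le14hr_{j_i}$ on this frame. Lemma 3 gives (15). □

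**Theorem 6** *Under (P1)–(P3), (3), (A1) and (A2), statement (U$_k$) holds for $0\le k\le N$.*

**Proof.** Statement (U$_0$) is vacuous. Assume the result up to time $k<N$, and let $f_{k+1}^m(\theta)+f_{k+1}^m(\theta')\ge2m$. If the sum was already at least $2m$ at time $k$, we are done. Otherwise it was equal to $2m-2$, and both models accept evaluation $k+1$ at scale $m$. We may suppose that $f_k^m(\theta)\ge m-1$.

If $\ell_k\ge m$, then (10) gives $\|x_{k+1}-z\|\le r_m+\eta_m\le2r_m$. Lemma 2 yields $\|z-z'\|\le\eta_m$.

If $\ell_k<m$, then (8) forces $\ell_k=f_k^m(\theta)=f_k^m(\theta')=m-1$. Lemma 5 applies with $\mu=m$ and $h=g_m$. It yields $\|z-z'\|\le\lambda g_mr_{m-1}=\eta_m$. □

**Theorem 7** *Under the same assumptions, let $E_k$ be the number of false answers among the first $k$. Whenever $2E_k\le k\le N$,*

$$\|\hat x_k-x^*\|\le\max\Big(\varepsilon,\ \delta^{\frac14\rho^{\,k-2E_k}}\Big).$$

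*Moreover, $\|\hat x_N-x^*\|\le\varepsilon$. Consequently, under (3),*

$$N(\varepsilon,\delta,E)\le\log_\rho\frac{\log\varepsilon}{\log\delta}+2E+C.$$

**Proof.** Let $m=\min(M,k-2E_k)$. If $m=0$, the error is at most $2\delta\le\eta_0$. Otherwise $f_k^m(\theta^*)\ge m$, so that $\ell_k\ge m$, and (10) gives $\|\hat x_k-x^*\|\le\eta_m$.

Now $\eta_M=\varepsilon$, and $\eta_m\le e^{-a\rho^m}\le\delta^{\rho^m/4}$. For $k=N$ we have $m=M$. The last assertion follows from $N=M+2E$ and (4). □

Thus the delay at time $k$ depends on the false values which have actually occurred, and not on the bound $E$.

## 4 Optimality

### 4.1 A matching lower bound

**Theorem 8** *For $0<\varepsilon<\delta\le1/2$ and every integer $E\ge0$,*

$$N(\varepsilon,\delta,E)\ge\log_\rho\frac{\log\varepsilon}{\log\delta}+2E-C.$$

*This holds even if the answers which are not false are exact, and $F$ is smooth with $\|DF-I\|\le\delta$ and $\|D^2F\|\le1$ everywhere.*

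**Proof.** Consider a successful method, padded so as to make exactly $N$ evaluations. If $N\le2E$, we answer alternately according to $x-\delta e_1$ and $x+\delta e_1$, where $e_1$ is a unit vector. Both maps remain possible, and no point is within $\varepsilon$ of both roots. Hence $j:=N-2E\ge1$.

Let $\gamma\le1/4$ be a small positive constant, and put

$$s_i=\delta\quad(-n\le i\le0),\qquad s_{i+1}=\gamma2^{-i}s_is_{i-n}\quad(i\ge0).$$

Then $s_{i+1}\le s_i/4$ for $i\ge0$. For each query $x_l$, choose a hyperplane $H_l$ containing $x_l$ and the $n-1$ preceding queries, as far as they exist.

Starting from $F_0(x)=x$, we construct smooth maps $F_i$ with roots $z_i$. The map $F_i$ agrees with the first $i$ answers, and

$$\operatorname{dist}(z_i,H_l)\ge s_l/2\qquad(1\le l\le i). \tag{16}$$

*Moving the root.* Let $\|w-z_i\|\le s_{i+1}$. We modify $F_i$ so that its root becomes $w$, without changing any past answer.

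Put $R=s_{i-n}/2$. Let $\chi$ be a smooth cutoff supported in the open ball $B(z_i,R)$, equal to one on the closed ball of radius $R/2$, with $\|D^q\chi\|\le CR^{-q}$ for $q\le2$. Let $\phi$ be the signed distance to $H_i$, divided by $\max(R,\operatorname{dist}(z_i,H_i))$. For $i=0$, take $\phi=1$.

The product $\phi\chi$ vanishes at all past queries. Indeed, the last $n$ lie in $H_i$, and the others lie outside $B(z_i,R)$ by (16). Moreover,

$$\|D^q(\phi\chi)\|\le CR^{-q}\quad(q\le2),\qquad\chi(w)=1,\qquad|\phi(w)|\ge\frac{s_i}{2s_{i-n}}.$$

Put $P=-F_i(w)\,\phi\chi/\phi(w)$, so that $F_i+P$ vanishes at $w$. Since $\|F_i(w)\|\le2s_{i+1}$, we have

$$\|F_i(w)\|/|\phi(w)|\le4\gamma2^{-i}s_{i-n}^2.$$

For $\gamma$ small enough, depending only on $n$, it follows that

$$\|DP\|\le2^{-i-1}\delta,\qquad\|D^2P\|\le2^{-i-1}.$$

Summing over $i$ gives the derivative bounds of the theorem, and hence (P1). All roots have norm at most $\sum_{i\ge1}s_i\le\delta$, so (P2) holds as well.

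*The first $j$ answers.* Given $x_{i+1}$, choose $z_{i+1}$ within $s_{i+1}$ of $z_i$ and at distance at least $s_{i+1}$ from $H_{i+1}$. Let $F_{i+1}$ be the corresponding modification, and answer $F_{i+1}(x_{i+1})$. The later displacements of the root add up to at most $s_{i+1}/3$. So (16) is preserved.

*The last $2E$ answers.* Modify $F_j$ in two ways, to obtain maps $F^\pm$ with roots $z_j\pm s_{j+1}e_1$. Answer alternately according to $F^+$ and $F^-$. For each of the two maps, at most $E$ answers are false. Success therefore requires $s_{j+1}\le\varepsilon$.

Finally, the numbers

$$\beta_i=\log(1/s_i)+(i+n+1)\log2+\log(1/\gamma)$$

satisfy $\beta_{i+1}=\beta_i+\beta_{i-n}$ for $i\ge0$. Their initial values are at most $C\log(1/\delta)$. Hence $\log(1/\varepsilon)\le\beta_{j+1}\le C\rho^j\log(1/\delta)$, which is the claim. □

Theorems 7 and 8 together prove (2).

### 4.2 Behavior with a constant fraction of false values

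The neighborhood in (2) shrinks polynomially with $E$, since all false answers may come at the start. A fixed neighborhood suffices if they accumulate at a bounded rate. We replace (P3) by the following assumption, where $p\ge0$ and $E_0\ge0$ are known.

**(P3′)** For every $k$, at most $pk+E_0$ of the first $k$ answers are false.

**Theorem 9** *There is $\delta_0>0$, depending only on $n$, with the following property. Fix $0<\delta\le\delta_0$, $p$ and $E_0$. Let $N_p(\varepsilon)$ be the least number of evaluations with which a deterministic method guarantees accuracy $\varepsilon$ under (P1), (P2) and (P3′). If $p<1/2$, then*

$$N_p(\varepsilon)=\frac{1+o(1)}{1-2p}\,\log_\rho\log\frac1\varepsilon\qquad(\varepsilon\to0).$$

*If $p\ge1/2$, no finite number of evaluations suffices when $\varepsilon$ is small.*

**Proof.** Write $Q=\log_\rho\log(1/\varepsilon)$.

*Lower bounds.* Let $p<1/2$. We use the construction of Theorem 8 with $E=\max(0,\lfloor pN\rfloor-1)$ and $j=N-2E$. After $t$ alternating answers, at most $\lceil t/2\rceil$ are false for either map.

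If $E>0$, the function $p(j+t)-t/2$ decreases in $t$ and is at least one at $t=2E$. So (P3′) holds for both maps, as it trivially does if $E=0$. We obtain $N-2E\ge Q-O(1)$, that is, $(1-2p)N\ge Q-O(1)$.

If $p\ge1/2$, we take $j=1$ and alternate indefinitely. No accuracy better than $s_2$ can then be guaranteed.

*Upper bound.* A short preliminary phase brings us into the range (2). After $k$ evaluations, we can obtain one reliable value by repeating a point $R$ times, where $R$ is the least integer exceeding $(pk+E_0)/(\frac12-p)$. Fewer than half of these answers are false, so their componentwise median has error at most $\sqrt n\,\varepsilon^2$. Each reliable value multiplies $k+1$ by at most a constant depending on $p$ and $E_0$.

Suppose that $\|x-x^*\|\le t$, with $\varepsilon\le t\le\delta_0$. Take reliable values at $x$ and at the $n$ points obtained by coordinate steps of length $t$. By (P1), they give a finite difference matrix $B$ with $\|B-J\|\le Ct$. The corresponding Newton step leaves an error at most $Ct^2$, which is at most $t^{3/2}$ if $\delta_0$ is small.

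Start from $x=0$ and $t=\delta$. After $O(\log\log Q)$ rounds we have

$$\|x-x^*\|+\|B-J\|\le Q^{-c-1},$$

where $c$ is the constant in (2). For small $\varepsilon$, the condition $t\ge\varepsilon$ holds in all these rounds. Their total cost is $N_1=(\log Q)^{O(1)}$.

Since $\|B^{-1}\|\le2$, the map $\tilde F(u)=2B^{-1}F(x+u/2)$ satisfies (P1) and (P2) with $\tilde\delta=2Q^{-c-1}$. Errors of size $\varepsilon^2$ in $F$ become errors of size at most $(2\varepsilon)^2$ in $\tilde F$. We need the root of $\tilde F$ to accuracy $2\varepsilon$.

Let $C$ be the constant in (4), and let $E$ be the least integer such that

$$E\ge p(N_1+Q+C+2E)+E_0.$$

Then $E=(p/(1-2p)+o(1))Q$, so that $2\varepsilon<\tilde\delta\le(E+2)^{-c}$ for small $\varepsilon$. The method of Section 2.2, applied to $\tilde F$, makes at most $Q+C+2E$ evaluations. By (P3′), at most $E$ of them are false, so Theorem 7 applies. The total cost is at most

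$$N_1+Q+C+2E=(1+o(1))\,Q/(1-2p).\qquad\square$$

## 5 Conclusion and perspectives

Near a regular solution, a population of evaluations can act as an error-correcting code. In the range (2), $E$ false values add $2E+O(1)$ evaluations to the optimal cost. With a fraction $p<1/2$ of false values in every initial segment, the optimal cost is asymptotically that of a method of order $\rho^{1-2p}$. The method does not have to identify the false answers. It only needs models with high scores to agree about the root.

Several questions remain. We do not know whether (2) holds for all $E$ in a neighborhood independent of $E$. The method of Theorem 9 uses the target accuracy in advance, and our lower bounds cover deterministic methods only. Finally, a practical algorithm would have to replace the consensus problem by a cheaper computation, such as reweighted least squares. Whether this can be done at the same price of two evaluations per false value is open.

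## 6 Appendix

### 6.1 Proof of Lemma 1

Let $\alpha\in\mathbb R$ and $\beta\in\mathbb R^n$ satisfy $|\alpha|+\|\beta\|\ge1/2$, and let $\kappa<1/4$. The inequality

$$|\alpha+\beta^Tv|\ge\kappa \tag{17}$$

fails on at most a fraction $C\kappa$ of the unit ball. Indeed, it never fails if $\|\beta\|<1/8$. Otherwise it fails only in a slab of width at most $16\kappa$.

Each condition in (A1) follows from an inequality (17). If $G=L-L'\ne0$, normalize it so that $|G|_k=1$. One of the two terms of this norm is at least $1/2$. We then take the component of $G(\hat x_k+r_{\ell_k}v)$ along a unit vector which realizes that term.

For a condition in (A2), let $(\alpha,\beta)$ be a unit vector orthogonal to the family. It suffices that $|\sigma\alpha+\beta^Tv|\ge\kappa$. This has the required form in each case:

- If $\sigma=1$, then $|\alpha|+\|\beta\|\ge1$.
- If $\sigma=0$ and the family has fewer than $n$ members, we can choose $\alpha=0$.
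- If $\sigma=0$ and the family has $n$ members, one of them is $(1,w)$ with $\|w\|\le1$. Then $|\alpha|\le\|\beta\|$, so that $\|\beta\|\ge1/2$.

There are at most $C(T+2)^{2n+2}$ conditions. For $c_1$ large enough, they exclude at most half of the ball. □

### 6.2 Proof of Lemma 2

Put $d=\|x_i-z\|$ and $D=\|z-z'\|$. Every evaluation point is within $2\delta+r_0\le\lambda^{-5}$ of the root of every model. By (5) and (6), the two residuals are therefore at most $2\lambda^{-5}d+\varepsilon^2$ and $2\lambda^{-5}(d+D)+\varepsilon^2$. We also have $\|A-A'\|\le\lambda^{-5}$ and $\varepsilon^2\le\lambda^{-5}r_j$.

The identity

$$A'(z-z')=\theta'(x_i)-\theta(x_i)+(A-A')(x_i-z)$$

and the bound $d\le2r_j$ give

$$(1-\delta)D\le12\lambda^{-5}r_j+2\lambda^{-5}D.$$

Hence $D\le24\lambda^{-5}r_j\le\eta_j$. □

### 6.3 Proof of Lemma 3

Put $\sigma_i=1$ if $j_i=j$, and $\sigma_i=0$ otherwise. Order the vectors $(\sigma_i,w_i)$ chronologically, except that the anchor, if there is one, comes first.

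At least one $\sigma_i$ equals one, so the exemption in (A2) never applies. Each vector is therefore at distance at least $\kappa$ from the span of the preceding ones. The matrix $W$ with these columns satisfies $|\det W|\ge\kappa^{n+1}$. Its columns have norm at most $\sqrt2$, so $\|W^{-1}\|\le C\kappa^{-n-1}$.

Let $\tilde W$ have the columns

$$\frac1{r_{j_i}}(r_j,\ x_i-z)=\Big(\frac{r_j}{r_{j_i}},\ w_i+u_i\Big).$$

By (5) and (7), $\|\tilde W-W\|\le C\lambda^{-3}$. The choice of $\lambda$ implies that $\tilde W$ is invertible, with $\|\tilde W^{-1}\|\le C\kappa^{-n-1}$. This proves affine independence.

Finally, the columns of $\big(G(z)/r_j\ \ \ DG\big)\tilde W$ are the vectors $G(x_i)/r_{j_i}$, which have norm at most $h$. Multiplying by $\tilde W^{-1}$ gives the estimate. □
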